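\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=26mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}
\newcommand{\cqfd}{\hspace*{\fill}$\blacksquare$}

\title{Simulation of Volterra processes using least-squares Fourier features,\\ with the optimal feature rate for the\\ stationary fractional Brownian motion kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random Fourier feature scheme of Zarhali and Langren\'e simulates a stochastic Volterra equation with Lipschitz volatility from $M$ frequencies, with a strong feature error of order $M^{-1/2}$. A faster rate is obtained here, at the same cost per path, by fitting the weights by least squares on the positive lags only. It is assumed that a fixed proportion of the frequencies are distinct and lie in a fixed band. For the stationary fractional Brownian motion (S-fBM) kernel with Hurst exponent $H\in(0,\frac12)$ and correlation limit $T$, the feature error becomes $O(M^{-1-4H})$ on horizons up to $T$ and $O(M^{-\min(1+4H,3/2)})$ on longer ones. If the volatility is nondegenerate, no choice of $M$ real frequencies and weights has a better order. For kernels whose dominant singularity is a power at the origin, the smallest $L^2$ kernel error over all real frequencies is determined asymptotically, including its constant. Independent frequencies drawn from any density attain this constant almost surely. The result covers the S-fBM kernel when the horizon is at most $T$ or $H<\frac18$. For every continuous positive definite kernel with a spectral density, spectral sampling with fitted weights has feature error $o(M^{-1/2})$.
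\end{abstract}

\section{Introduction}

Stochastic Volterra equations (SVEs) describe systems that remember their past through a deterministic kernel, and they underlie most rough volatility models. This paper concerns the equation
\begin{equation}\label{eq:sve}
X_t=X_0+\int_0^tK(t-s)\,\sigma(s,X_s)\,dW_s,\qquad 0\le t\le T_f .
\end{equation}
A direct Euler scheme with $N$ steps costs $O(N^2)$ operations per path \citep{rty}. Multifactor methods lower this cost by replacing $K$ with a sum of decaying exponentials \citep{aje,ak}. For the fractional kernel, their error decays exponentially in the square root of the number of factors \citep{bb,ckp}.

\citet{zl} proposed to use oscillating factors. A continuous positive definite kernel can be written as $K(u)=K(0)\E[\cos(\eta u)]$. Following \citet{rr}, they sample $\eta_1,\dots,\eta_M$ from the law of $\eta$ and replace $K$ by its random Fourier feature (RFF) approximation
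\begin{equation}\label{eq:rff}
\hat K_M(u)=\frac{K(0)}M\sum_{m=1}^M\cos(\eta_mu).
\end{equation}
One path then costs $O(NM)$ operations. Their main example is the S-fBM kernel of \citet{wmb},
\begin{equation}\label{eq:sfbm}
K(u)=\frac{\nu^2}2\Big(1-\Big(\frac{|u|}T\Big)^{2H}\Big)_+,\qquad \nu^2=\frac{\lambda^2}{H(1-2H)},\qquad 0<H<\tfrac12,\quad\lambda,T>0 .
\end{equation}
Their strong error bounds (Theorem~2, Proposition~1 and, for the S-fBM kernel, Theorem~6) contain a feature error whose $\cL^p$ norm is at best of order $M^{-1/2}$.

The usual ways to improve on \eqref{eq:rff} are quasi-Monte Carlo points \citep{asym}, Gaussian quadrature \citep{ddr} and importance sampling \citep{bach}. All of them produce sums of cosines. We show that no such sum can approximate \eqref{eq:sfbm} at an order better than $M^{-1/2-2H}$. However, Eq.~\eqref{eq:sve} never evaluates $K$ at a negative lag, so the approximation need not be even. Sine terms can be added without new state variables. The cusp of $K$ then sits at an endpoint of the interval of approximation, where it is much easier to resolve.

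Fitting sines and cosines by least squares on an interval is the idea of Fourier extension \citep{huy} and of the random feature method. The closest result we know is due to \citet{my}, who prove the rate $M^{-s}$ for targets of Sobolev smoothness $s$ and suitable sampling laws. For \eqref{eq:sfbm} this allows only $s<\frac12+2H$. Rates for cosine networks on spectral Barron classes are given by \citet{sx}. Our upper bounds combine two classical facts: clustered exponentials imitate polynomials, and polynomials converge at twice the usual order at an endpoint singularity. The harder task is to show that no other placement of the frequencies helps, even in the constant. Exponential sums with arbitrary real frequencies are known to obey endpoint and extrapolation inequalities of polynomial type \citep{erd,zhang}. These suggest the right order, but our proof does not use them.

The contributions are the following.
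\begin{itemize}
\item We bound the strong error of the least-squares scheme for every square-integrable kernel, under the hypotheses on $\sigma$ of \citet{zl} and a counting condition on the frequencies. For continuous positive definite kernels with a spectral density, the feature error under spectral sampling is $o(M^{-1/2})$ (Theorem~\ref{thm:general}).
\item For kernels whose dominant singularity is a noninteger power at the origin, we find the exact asymptotics of the smallest kernel error over all real frequencies. Independent samples from any density attain it (Theorem~\ref{thm:cusp}).
\item For the S-fBM kernel, we replace $M^{-1/2}$ by $M^{-1-4H}$ if $T_f\le T$, and by $M^{-\min(1+4H,3/2)}$ otherwise. For nondegenerate volatility, these orders are optimal over all real frequencies and all weights (Theorem~\ref{thm:sfbm}).
\item We give an implementation by plane rotations (Proposition~\ref{prop:givens}). We also show that storing past states, at an extra factor $\log N$ in cost, makes the S-fBM feature error exponentially small in $M$ (Proposition~\ref{prop:delay}).
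\end{itemize}

Section~\ref{sec:scheme} defines the scheme and states the general results. Section~\ref{sec:sfbm} treats the S-fBM kernel, Section~\ref{sec:num} evaluates the errors on an example, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Simulation of Volterra processes using least-squares Fourier features}\label{sec:scheme}

\subsection{Volterra processes}

Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$, let $p\ge2$, and let $X_0\in\cL^p$ be $\mathcal F_0$-measurable. We write $\|\cdot\|_{\cL^p}$ for norms of random variables and $\|\cdot\|$ for the norm of $L^2(0,T_f)$. Throughout, $K\in L^2(0,T_f)$ is real and, for some $\alpha>0$ and positive constants $C_1,C_2,C_3$,
\begin{align*}
\cH_1:&\quad|\sigma(t,x)|\le C_1(1+|x|),\\
\cH_2:&\quad|\sigma(t,x)-\sigma(t,y)|\le C_2|x-y|,\\
\cH_3:&\quad|\sigma(t,x)-\sigma(s,x)|\le C_3|t-s|^{\alpha\wedge1}(1+|x|).
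\end{align*}
Eq.~\eqref{eq:sve} then has a unique adapted solution that is continuous in $\cL^p$ (Appendix~\ref{app:support}). The regularity of $K$ is measured by
\[
\omega_K(\delta)=\sup_{0<h\le\delta}\|K-(K\mathbf 1_{(0,T_f)})(\cdot-h)\|,\qquad
E_y(K)=\min_{\deg q<y}\|K-q\|,
\]
where $q$ runs over real polynomials. These quantities tend to zero as $\delta\to0$ and $y\to\infty$, respectively.

\subsection{Least-squares representation of the kernel}

Given real frequencies $\eta_1,\dots,\eta_M$, let
\[
V_M=\operatorname{span}_\R\{\cos(\eta_m\,\cdot),\ \sin(\eta_m\,\cdot):1\le m\le M\}.
\]
We replace \eqref{eq:rff} by the orthogonal projection $K_M$ of $K$ on $V_M$ in $L^2(0,T_f)$, and write
\begin{equation}\label{eq:proj}
K_M(u)=\Real\sum_{m=1}^Mc_me^{\ii\eta_mu},\quad c_m\in\C,\qquad d_M=\|K-K_M\| .
\end{equation}
The weights $c_m$ solve one real linear system of size $2M$. Our only condition on the frequencies involves two fixed numbers $\theta\in(0,1]$ and $R>0$:
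\[
\cH_4:\quad\text{the set }\{|\eta_1|,\dots,|\eta_M|\}\cap(0,R]\text{ has at least }\theta M\text{ elements.}
\]
The deterministic choice $\eta_m=mR/M$ satisfies $\cH_4$ with $\theta=1$. Suppose instead that the $\eta_m$ are independent copies of a variable $\eta$ with a density, and take
\begin{equation}\label{eq:band}
\theta=\tfrac12,\qquad R\text{ such that }\Prob(|\eta|\le R)\ge\tfrac34 .
\end{equation}
By Hoeffding's inequality, $\cH_4$ fails with probability at most $e^{-M/8}$, in which case the sample can be redrawn. Random frequencies are always independent of $(X_0,W)$, and $\cL^p$ norms are taken with the frequencies held fixed.

\subsection{Discretization scheme}

Fix a grid $0=t_0<\dots<t_N=T_f$. Put $\Delta_k=t_{k+1}-t_k$, $\delta_N=\max_k\Delta_k$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. Starting from $X_N^M(0)=X_0$ and $Z_0^m=0$, compute
\begin{equation}\label{eq:scheme}
\begin{aligned}
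Z_{k+1}^m&=Z_k^m+\Big(\frac1{\Delta_k}\int_{t_k}^{t_{k+1}}e^{-\ii\eta_ms}\,ds\Big)\,\sigma\big(t_k,X_N^M(t_k)\big)\,\Delta W_k,\qquad1\le m\le M,\\
X_N^M(t_{k+1})&=X_0+\Real\sum_{m=1}^Mc_me^{\ii\eta_mt_{k+1}}Z_{k+1}^m .
\end{aligned}
\end{equation}
On a uniform grid, $Z_k^m$ is a fixed complex multiple of $\sum_{i<k}e^{-\ii\eta_mt_i}\sigma(t_i,X_N^M(t_i))\Delta W_i$. The state is then that of \citet[Algorithm~3]{zl}, and only the weights have changed. We extend $X_N^M$ as a constant on each $[t_k,t_{k+1})$ and study
\[
\Err_p(N,M)=\sup_{0\le t\le T_f}\|X_t-X_N^M(t)\|_{\cL^p}.
\]

Least-squares problems for clustered frequencies are exponentially ill-conditioned \citep{my}, so the $c_m$ can be very large. Standard QR updating \citep[Section~6.5]{gvl} removes them from the computation of the paths. The following statement is proved in Appendix~\ref{app:givens}.

\begin{prop}\label{prop:givens}
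There are matrices $G_k$, each a product of $2M$ plane rotations of $\R^{2M+1}$, and vectors $v_k\in\R^{2M}$ with $|v_k|\le\|K\|$, all independent of the path, such that \eqref{eq:scheme} has the same output as the recursion
\[
y_0=0,\qquad
\begin{pmatrix}y_{k+1}\\ *\end{pmatrix}=G_k\begin{pmatrix}y_k\\ \sigma(t_k,X_N^M(t_k))\,\Delta W_k/\sqrt{\Delta_k}\end{pmatrix},\qquad
X_N^M(t_k)=X_0+v_k^\top y_k .
\]
\end{prop}

Each path still costs $O(NM)$ operations. The ill-conditioning is confined to the computation of $G_k$ and $v_k$. This calls for extended precision, but it is done once for all paths.

\subsection{Quantitative estimates}

Below, $C,c,M_0,\delta_0$ denote positive constants. They may depend on $p$, on the equation and on the parameters $\theta,R,\vartheta$, but not on $M$, the grid or the individual frequencies. The first result is proved in Appendix~\ref{app:general}.

\begin{thm}\label{thm:general}
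Let $K\in L^2(0,T_f)$ and assume $\cH_1$--$\cH_3$.
\begin{enumerate}
\item Assume $\cH_4$ and let $0<\vartheta<2\theta$. For $M\ge M_0$ and $\delta_N\le\delta_0$,
\[
\Err_p(N,M)\le C\big(\delta_N^{\alpha\wedge1}+\omega_K(\delta_N)+d_M\big),\qquad
d_M\le E_{\vartheta M}(K)+e^{-M}\|K\| .
\]
\item Suppose that $K(u)=K(0)\E[\cos(\eta u)]$, where $K(0)>0$ and $\eta$ has a density. Draw $M$ independent copies of $\eta$ and condition on $\cH_4$, with the parameters \eqref{eq:band}. Then
\[
\E[d_M^p]\le C\big(M^{-p/2}\,\Prob(|\eta|>cM)+e^{-cM}\big)=o(M^{-p/2}).
\]
\end{enumerate}
\end{thm}

The first claim requires neither positive definiteness nor boundedness of $K$, and the frequencies need not come from a spectral density. The second shows that fitted weights beat the Monte Carlo order for each continuous positive definite kernel that has such a density.

We next ask how much could be gained by optimizing the frequencies. For a power singularity, the answer is that asymptotically nothing is gained. The proof is in Appendix~\ref{app:cusp}.

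\begin{thm}\label{thm:cusp}
Let $\beta>-\frac12$ be a noninteger. Suppose that $K(u)=au^\beta+G(u)$ on $(0,T_f)$, with $a\ne0$ and $E_n(G)=o(n^{-1-2\beta})$. Set
\[
\Lambda=|a|\,T_f^{\beta+\frac12}\,\frac{\Gamma(1+\beta)}{|\Gamma(-\beta)|\sqrt{1+2\beta}} .
\]
\begin{enumerate}
\item The smallest error over all frequencies satisfies
\[
\lim_{M\to\infty}(2M)^{1+2\beta}\inf_{\eta_1,\dots,\eta_M\in\R}d_M=\Lambda .
\]
\item If $\eta_1,\eta_2,\dots$ are independent with a common density, then $(2M)^{1+2\beta}d_M\to\Lambda$ almost surely. The same limit holds if, for each $M$, one takes any $M$ distinct frequencies in a fixed interval $(0,R]$.
\end{enumerate}
\end{thm}

The hypothesis holds for the fractional kernel. It also holds for $e^{-u^\beta}$ and $(1+u^\beta)^{-b}$ with $\beta\in(0,2)\setminus\{1\}$ and $b>0$. In these two cases $G$ is a constant plus finitely many higher powers plus a remainder as smooth as desired, so \eqref{eq:muntz} below and Jackson's theorem apply.

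Lower bounds for the kernel carry over to the process, as shown in Appendix~\ref{app:transfer}.

\begin{prop}\label{prop:transfer}
Assume $\cH_1$--$\cH_3$ and put $\sigma_0=\inf_{t\le T_f}\|\sigma(t,X_t)\|_{\cL^2}$.
\begin{enumerate}
\item Let $Y$ be a predictable process, bounded in $\cL^2$, with $Y_{T_f}=X_0+\int_0^{T_f}g(T_f-s)\sigma(s,Y_s)\,dW_s$ for a deterministic $g\in L^2(0,T_f)$. Then
\[
\sup_{t\le T_f}\|X_t-Y_t\|_{\cL^2}\ge\frac{\sigma_0\min(\|K-g\|,\|K\|)}{1+2C_2\|K\|}.
\]
\item Let $\sigma\equiv1$. Among all measurable functions of $X_0$ and of the integrals $\int_0^{T_f}e^{-\ii\eta_ms}dW_s$, $1\le m\le M$, the smallest $\cL^2$ distance to $X_{T_f}$ equals $d_M$.
\end{enumerate}
\end{prop}

We call the volatility \emph{nondegenerate} if $\sigma_0>0$. For $\sigma\equiv1$, Theorem~\ref{thm:cusp} therefore gives the exact asymptotics of the best strong error at time $T_f$, even when the features may be combined nonlinearly.

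\section{The stationary fractional Brownian motion kernel}\label{sec:sfbm}

\subsection{Error bounds}

In this section $K$ is the kernel \eqref{eq:sfbm}. It has a cusp at $0$ and a corner at $T$, and the corner matters only when $T_f>T$. Define
\[
r=\begin{cases}1+4H,&T_f\le T,\\ \min(1+4H,\frac32),&T_f>T.\end{cases}
\]
The next theorem, proved in Appendix~\ref{app:sfbm}, sharpens Theorem~6 of \citet{zl}.

\begin{thm}\label{thm:sfbm}
Let $K$ be the S-fBM kernel and assume $\cH_1$--$\cH_3$.
\begin{enumerate}
\item Under $\cH_4$, for $M\ge M_0$ and $\delta_N\le\delta_0$,
\begin{equation}\label{eq:main}
\Err_p(N,M)\le C\big(\delta_N^{\alpha\wedge\frac12}+M^{-r}\big).
\end{equation}
\item For every $M\ge1$ and all real frequencies, $d_M\ge cM^{-r}$. If $\sigma_0>0$, then also
\[
\liminf_{\delta_N\to0}\Err_p(N,M)\ge cM^{-r},
\]
and this remains true for arbitrary fixed weights $c_m\in\C$ in \eqref{eq:scheme}.
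\item If $T_f\le T$ or $H<\frac18$, the conclusions of Theorem~\ref{thm:cusp} hold with $\beta=2H$ and
\[
\Lambda=\lambda^2\sqrt{T_f}\,\Big(\frac{T_f}T\Big)^{2H}\frac{\Gamma(1+2H)}{\Gamma(2-2H)\sqrt{1+4H}} .
\]
\end{enumerate}
\end{thm}

Since $r>1$, the order in $M$ is more than doubled for every $H$ and every horizon. For $\alpha\ge\frac12$, the cost per path of a strong accuracy $\varepsilon$ falls from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2-1/r})$. Moreover, $\Lambda$ stays bounded as $H\to0$ with $\lambda$ fixed, whereas the factor $K(0)$ in \eqref{eq:rff} diverges.

The time exponent $\alpha\wedge1$ in the bounds of \citet{zl} has to be capped at $\frac12$, as it is in \eqref{eq:main}. To see this, take $\sigma(t,x)=x$, $X_0=1$ and a uniform grid. In either scheme, the terminal value is $X_0$ plus a stochastic integral whose integrand on $[t_i,t_{i+1})$ is $\mathcal F_{t_i}$-measurable. As $\E[X_s^2]\ge1$, we have $\E[\operatorname{Var}(X_s\mid\mathcal F_{t_i})]\ge\int_0^{s-t_i}K(u)^2du$. By It\^o's isometry, the terminal mean square error is thus at least
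\[
\sum_i\int_{t_i}^{t_{i+1}}K(T_f-s)^2\int_0^{s-t_i}K(u)^2\,du\,ds\ \ge\ c\,\delta_N
\]
for small $\delta_N$, whatever the value of $M$.

\subsection{Comparison with cosine features and multifactor approximations}

The following lower bounds are proved in Appendix~\ref{app:interior}.

\begin{prop}\label{prop:interior}
Let $K$ be the S-fBM kernel.
\begin{enumerate}
\item For all $M\ge1$ and all real $a_m,\eta_m$, one has $\|K-\sum_{m=1}^Ma_m\cos(\eta_m\,\cdot)\|\ge cM^{-\frac12-2H}$.
\item If $T_f>T$, every kernel $g(u)=v^\top e^{uA}w$ with $A\in\C^{n\times n}$ and $v,w\in\C^n$ satisfies $\|K-g\|\ge cn^{-3/2}$, where $c$ depends only on $K$ and $T_f$.
\end{enumerate}
\end{prop}

Since $r>\frac12+2H$, no sampler or quadrature rule for the spectral measure can reach the order in \eqref{eq:main}. The second claim covers all multifactor kernels, including those with complex rates and signed weights. For $T_f>T$ and $H\ge\frac18$, least-squares Fourier features thus have the best possible order in that larger class too. We make no such claim in the other cases. For the fractional kernel, Theorem~\ref{thm:cusp} shows in fact that real frequencies cannot match the damped exponentials of \citet{bb}.

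All these lower bounds concern schemes that read only their current state. If past states are kept, the kernel can be fitted separately on geometrically growing windows of lags, as in fast convolution algorithms \citep{ls}. Appendix~\ref{app:delay} gives the details.

\begin{prop}\label{prop:delay}
Let $K$ be the S-fBM kernel and assume $\cH_1$--$\cH_4$. The second line of \eqref{eq:scheme} can be replaced by $X_0$ plus a deterministic real-linear function of at most $\log_2N+4$ present and past state vectors $(Z_i^m)_{m\le M}$, in such a way that
\[
\Err_p(N,M)\le C\big(\delta_N^{\alpha\wedge\frac12}+e^{-cM}\big),\qquad M\ge M_0,\quad\delta_N\le\delta_0 .
\]
\end{prop}

With $M$ a large multiple of $\log N$, this reaches the order of the Euler scheme in $O(N\log^2N)$ arithmetic operations per path, on any grid. On uniform grids the FFT technique of \citet{hls} already has this cost. Both methods store the past, whereas \eqref{eq:scheme} keeps a state of dimension $2M$.

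\section{Numerical illustration}\label{sec:num}

The values in this section come from closed formulas, and no simulation was run. We take $H=0.1$, $\lambda^2=0.01$, $T=100$ and $T_f=1$, as in the sample path experiment of \citet{zl}. For independent spectral samples,
\[
\E\|K-\hat K_M\|^2=\frac1M\int_0^1\Big(\frac{K(0)\big(K(0)+K(2u)\big)}2-K(u)^2\Big)du\approx\frac{0.0375^2}M .
\]
By Theorem~\ref{thm:sfbm}, the optimal error is asymptotically $\Lambda(2M)^{-1.4}$ with $\Lambda\approx3.32\times10^{-3}$.

When $M$ distinct positive frequencies tend to zero, $V_M$ tends to the space of polynomials of degree less than $2M$, and the limit of $d_M$ follows from \eqref{eq:muntz}. It is about $2.7\times10^{-4}$ for $M=3$ and $1.1\times10^{-5}$ for $M=30$. To reach the same root mean square errors, \eqref{eq:rff} needs about $1.9\times10^4$ and $1.2\times10^7$ frequencies.

\section{Conclusion and prospects}\label{sec:conc}

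Fitting the weights on the positive lags raises the feature order of the S-fBM scheme from $\frac12$ to $r>1$, at an unchanged cost per path. For nondegenerate volatility this order is optimal over all real frequencies. When the power at the origin is the dominant singularity, independent random frequencies are optimal for the kernel even in the constant.

Two questions are left open. The first is the optimal constant when $T_f>T$ and $H\ge\frac18$, where the corner at $T$ contributes at leading order. The second is the exact constant of the strong error for state-dependent volatility, where only the order has been determined.

\appendix

\section{Error of the scheme}

\subsection{Supporting results}\label{app:support}

The Burkholder--Davis--Gundy and Minkowski inequalities give a constant $B_p$ such that, for predictable $\xi$,
\begin{equation}\label{eq:bdg}
\Big\|\int_0^t\xi_s\,dW_s\Big\|_{\cL^p}\le B_p\Big(\int_0^t\|\xi_s\|_{\cL^p}^2\,ds\Big)^{1/2}.
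\end{equation}
By dominated convergence, we can fix $\gamma>0$ with $B_pC_2\|e^{-\gamma\,\cdot}K\|\le\frac14$. The right side of \eqref{eq:sve} is then a contraction for the norm $\sup_te^{-\gamma t}\|X_t\|_{\cL^p}$ on adapted $\cL^p$-continuous processes, of which we take predictable versions. This gives existence and uniqueness. By $\cH_1$ and \eqref{eq:bdg},
\begin{equation}\label{eq:incr}
\sup_t\|\sigma(t,X_t)\|_{\cL^p}\le C,\qquad\|X_{t+h}-X_t\|_{\cL^p}\le C\omega_K(h).
\end{equation}
The next lemma is a discrete form of the usual kernel perturbation estimate \citep{ak,ckp}.

\begin{lem}\label{lem:stab}
For $1\le k\le N$, let $g_k\in L^2(0,t_k)$ be real and deterministic, and put $D=\max_k\|K-g_k\|_{L^2(0,t_k)}$. Let $\kappa_{k,i}$ be the mean of $g_k(t_k-\cdot)$ on $[t_i,t_{i+1}]$. Define
\[
Y(t_k)=X_0+\sum_{i<k}\kappa_{k,i}\,\sigma(t_i,Y(t_i))\,\Delta W_i,
\]
and extend $Y$ as a constant on each $[t_k,t_{k+1})$. If $D+2\omega_K(\delta_N)\le(4B_pC_2)^{-1}$, then
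\[
\sup_{t\le T_f}\|X_t-Y(t)\|_{\cL^p}\le C\big(\delta_N^{\alpha\wedge1}+\omega_K(\delta_N)+D\big).
\]
\end{lem}

\begin{proof}
Write $\delta=\delta_N$, and set $K=0$ on negative lags in this proof. The average $K^\delta=\delta^{-1}\int_0^\delta K(\cdot-h)\,dh$ satisfies $\|K-K^\delta\|\le\omega_K(\delta)$ and $\delta\|(K^\delta)'\|\le\omega_K(\delta)$. By Poincar\'e's inequality on each cell, $K(t_k-\cdot)$ is within $2\omega_K(\delta)$ in $L^2(0,t_k)$ of a step function on the grid. Let $\kappa_k$ be the step function with values $\kappa_{k,i}$. Taking cell means is the orthogonal projection on step functions, so
\begin{equation}\label{eq:rho}
\|K(t_k-\cdot)-\kappa_k\|_{L^2(0,t_k)}\le\rho:=D+2\omega_K(\delta).
\end{equation}
With $\bar s=t_i$ for $s\in[t_i,t_{i+1})$, we have
\begin{align*}
X_{t_k}-Y(t_k)={}&\int_0^{t_k}\big(K(t_k-s)-\kappa_k(s)\big)\sigma(s,X_s)\,dW_s
+\int_0^{t_k}\kappa_k(s)\big(\sigma(s,X_s)-\sigma(\bar s,X_{\bar s})\big)dW_s\\
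&+\int_0^{t_k}\kappa_k(s)\big(\sigma(\bar s,X_{\bar s})-\sigma(\bar s,Y(\bar s))\big)dW_s .
\end{align*}
By \eqref{eq:bdg}--\eqref{eq:rho}, $\cH_2$ and $\cH_3$, the first two terms have $\cL^p$ norm at most $C(\rho+\delta^{\alpha\wedge1})$. Let $S=\max_ke^{-\gamma t_k}\|X_{t_k}-Y(t_k)\|_{\cL^p}$, which is finite by $\cH_1$ and induction on $k$. The third term has norm at most
\[
B_pC_2\,Se^{\gamma t_k}\,\|e^{-\gamma(t_k-\cdot)}\kappa_k\|_{L^2(0,t_k)}
\le Se^{\gamma t_k}\big(\tfrac14+B_pC_2\rho\big)\le\tfrac12Se^{\gamma t_k}.
\]
Hence $S\le2C(\rho+\delta^{\alpha\wedge1})$. The bound extends between grid points by \eqref{eq:incr}.
\end{proof}

The second lemma quantifies the familiar fact that exponentials with frequencies in a fixed band nearly span the polynomials.

\begin{lem}\label{lem:poly}
Assume $\cH_4$ and let $0<\vartheta<2\theta$. There is $M_0$, depending only on $\theta$, $\vartheta$ and $RT_f$, with the following property. For $M\ge M_0$, every interval $I$ of length at most $T_f$ and every real polynomial $q$ of degree less than $\vartheta M$,
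\[
\dist_{L^2(I)}(q,V_M)\le e^{-M}\|q\|_{L^2(I)} .
\]
\end{lem}

\begin{proof}
The space $V_M$ is translation invariant. After rescaling, we may assume that $I=[0,1]$ and that $\cH_4$ holds with $R'=RT_f$ in place of $R$. Put $n=2\lceil\theta M\rceil$ and $\epsilon=1-\vartheta/(2\theta)$, and take $M$ so large that $n\ge2R'$. Let $P(z)=\prod(z^2+\eta^2)$, where the product runs over $n/2$ distinct values $\eta=|\eta_m|\in(0,R']$.

For $0\le j<\vartheta M$, let $P_j$ be the sum of the terms of $P$ of degree at most $j$, and set
\[
\psi_j(t)=\frac{j!}{2\pi\ii}\oint_{|z|=n}e^{zt}\,\frac{P(z)-P_j(z)}{z^{j+1}P(z)}\,dz,
\qquad\text{so that}\qquad
t^j-\psi_j(t)=\frac{j!}{2\pi\ii}\oint_{|z|=n}\frac{e^{zt}P_j(z)}{z^{j+1}P(z)}\,dz .
\]
The first integrand is regular at $0$ and has at most simple poles at the points $\pm\ii\eta$. Hence $\Real\psi_j\in V_M$. On the circle $|z|=n$,
\[
|P(z)|\ge(n/2)^n,\qquad|P_j(z)|\le\sum_{l\le j}\binom nl(R')^{n-l}n^l\le2^n(R')^{n-j}n^j .
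\]
Since $j!\le n^j$ and $n-j\ge\epsilon n$, we get $|t^j-\psi_j(t)|\le(4e)^n(R'/n)^{\epsilon n}$ on $[0,1]$.

The shifted Legendre polynomial $\sum_j(-1)^{l+j}\binom lj\binom{l+j}jt^j$ has norm $(2l+1)^{-1/2}$, and the absolute values of its coefficients sum to at most $8^l$. Expanding $q$ in this basis and applying the Cauchy--Schwarz inequality, we see that the absolute values of the coefficients of $q$ sum to at most $n8^n\|q\|_{L^2(I)}\le16^n\|q\|_{L^2(I)}$. Therefore
\[
\dist_{L^2(I)}(q,V_M)\le\big(64e\,(R'/n)^\epsilon\big)^n\|q\|_{L^2(I)} .
\]
The factor on the right is at most $e^{-M}$ for large $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\emph{Claim 1.} Apply Lemma~\ref{lem:poly} to the orthogonal projection of $F\in L^2(0,T_f)$ on the polynomials of degree less than $\vartheta M$. This gives
\begin{equation}\label{eq:polybound}
\dist(F,V_M)\le E_{\vartheta M}(F)+e^{-M}\|F\|,\qquad M\ge M_0 .
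\end{equation}
The case $F=K$ is the bound on $d_M$. The scheme \eqref{eq:scheme} is that of Lemma~\ref{lem:stab} with $g_k=K_M$ and $D=d_M$. The smallness condition of that lemma holds for large $M$ and small $\delta_N$, and the bound on $\Err_p$ follows.

\emph{Claim 2.} As $d_M\le\|K\|$, we may assume that $M$ is large. Put $b=M/(2e^2T_f)$ and $k=\lceil M/2\rceil$. Write $K=K^{\rm lo}+K^{\rm hi}$, where $K^{\rm lo}(u)=K(0)\E[\cos(\eta u)\mathbf 1_{|\eta|\le b}]$. Taylor's formula gives
\[
E_k(K^{\rm lo})\le K(0)\sqrt{T_f}\,\frac{(bT_f)^k}{k!}\le K(0)\sqrt{T_f}\,e^{-k}.
\]
By \eqref{eq:polybound} with $\vartheta=\frac12$, we have $\dist(K^{\rm lo},V_M)\le Ce^{-M/2}$ whenever $\cH_4$ holds.

The function $\hat K^{\rm hi}(u)=K(0)M^{-1}\sum_m\cos(\eta_mu)\mathbf 1_{|\eta_m|>b}$ belongs to $V_M$. Before conditioning, it is an average of independent terms with mean $K^{\rm hi}(u)$. The Marcinkiewicz--Zygmund and Jensen inequalities give, uniformly in $u$,
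\[
\E|K^{\rm hi}(u)-\hat K^{\rm hi}(u)|^p\le CM^{-p/2}\,\Prob(|\eta|>b).
\]
By H\"older's inequality, a bound of the same form holds for $\E\|K^{\rm hi}-\hat K^{\rm hi}\|^p$. Conditioning on $\cH_4$ multiplies it by at most $(1-e^{-1/8})^{-1}$. Finally, $d_M\le\dist(K^{\rm lo},V_M)+\|K^{\rm hi}-\hat K^{\rm hi}\|$. \cqfd

\subsection{Proof of Proposition~\ref{prop:givens}}\label{app:givens}

Let $\chi_i\in\R^{2M}$ list the means of the functions $\cos(\eta_m\,\cdot)$ and $\sin(\eta_m\,\cdot)$ on $[t_i,t_{i+1}]$, multiplied by $\sqrt{\Delta_i}$. Let $z_i=\sigma(t_i,X_N^M(t_i))\Delta W_i/\sqrt{\Delta_i}$. If $w_k$ lists coefficients of $K_M(t_k-\cdot)$ on the same functions, then $X_N^M(t_k)=X_0+w_k^\top\sum_{i<k}\chi_iz_i$.

Start from the $2M\times2M$ matrix $A_0=0$. Given an upper triangular $A_k$, eliminate the entries of the appended row $\chi_k^\top$ one at a time. This yields a product $G_k$ of $2M$ plane rotations with
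\[
G_k\begin{pmatrix}A_k\\ \chi_k^\top\end{pmatrix}=\begin{pmatrix}A_{k+1}\\0\end{pmatrix},\qquad A_{k+1}\text{ upper triangular.}
\]
As $G_k$ is orthogonal, $A_{k+1}^\top y_{k+1}=A_k^\top y_k+\chi_kz_k$ and $A_{k+1}^\top A_{k+1}=A_k^\top A_k+\chi_k\chi_k^\top$. So $v_k=A_kw_k$ satisfies $v_k^\top y_k=X_N^M(t_k)-X_0$, and Jensen's inequality gives
\[
|v_k|^2=\sum_{i<k}(w_k^\top\chi_i)^2\le\|K_M\|^2\le\|K\|^2 .
\]
\cqfd

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

Let $S=\sup_t\|X_t-Y_t\|_{\cL^2}$ and $D=\min(\|K-g\|,\|K\|)$. We have
\[
\int_0^{T_f}(K-g)(T_f-s)\,\sigma(s,Y_s)\,dW_s
=X_{T_f}-Y_{T_f}-\int_0^{T_f}K(T_f-s)\big(\sigma(s,X_s)-\sigma(s,Y_s)\big)dW_s .
\]
Since $\|\sigma(s,Y_s)\|_{\cL^2}\ge\sigma_0-C_2S$, It\^o's isometry gives $D(\sigma_0-C_2S)\le(1+C_2\|K\|)S$. The first claim follows because $D\le\|K\|$.

If $\sigma\equiv1$, the centred Gaussian variable $\int_0^{T_f}(K-K_M)(T_f-s)\,dW_s$ has variance $d_M^2$. It is uncorrelated with the given integrals, because $V_M$ is invariant under $s\mapsto T_f-s$. It is therefore independent of these integrals and of $X_0$. The rest of $X_{T_f}$ is a function of them, and so equals the conditional expectation of $X_{T_f}$. \cqfd

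\section{Optimality over all frequencies}\label{app:cusp}

For real numbers $\mu_1,\dots,\mu_n$, with repetitions allowed, let $U_j$ be the $j$-dimensional complex space of solutions of
\[
\prod_{l\le j}\Big(\frac d{dt}-\ii\mu_l\Big)f=0,\qquad U_0=\{0\}.
\]
These spaces are nested and invariant under differentiation. Inner products are linear in the first argument. For $x>0$, put $e_x(t)=e^{-xt}$, and note that $e_x\notin U_n$.

\subsection{Distance from a decaying exponential}

The main step follows the distance from $e_x$ to $U_j$ as both $j$ and the length of the interval vary. Boundary identities of Christoffel--Darboux type, like those of Krein systems \citep{den}, lead to an inequality from which the frequencies have disappeared.

\begin{lem}\label{lem:exp}
Fix $\xi>0$ and let $x=\xi n^2$. Then
\[
\liminf_{n\to\infty}\ \inf_{\mu_1,\dots,\mu_n\in\R}\ 2x\,\dist_{L^2(0,1)}(e_x,U_n)^2\ \ge\ e^{-2/\xi}.
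\]
\end{lem}

\begin{proof}
For $\tau>0$ and $0\le j\le n$, let $f_j$ be $e_x$ minus its orthogonal projection on $U_j$ in $L^2(0,\tau)$. Set
\[
F_j(\tau)=2x\int_0^\tau|f_j(t)|^2dt,\qquad b_j(\tau)=|f_j(\tau)| .
\]
Then $0\le F_n\le\dots\le F_0=1-e^{-2x\tau}$.

\emph{Step 1: two identities.} The coefficients of the projection are smooth in $\tau$, since the Gram matrix is smooth and invertible. Also $\partial_\tau f_j$ lies in $U_j$, so it is orthogonal to $f_j$. Hence
\begin{equation}\label{eq:dtau}
F_j'=2x\,b_j^2 .
\end{equation}
From now on, a prime on a function of $t$ denotes $d/dt$. The function $f_j'+xf_j$ lies in $U_j$, so $\langle f_j',f_j\rangle=-x\langle f_j,f_j\rangle$. Integrating the derivative of $|f_j|^2$ gives $F_j=|f_j(0)|^2-b_j^2$, and therefore
\begin{equation}\label{eq:left}
|f_j(0)|\le\sqrt{F_j}+b_j .
\end{equation}

\emph{Step 2: adding one frequency.} Let $1\le j\le n$, and let $\phi\in U_j$ be a unit vector orthogonal to $U_{j-1}$ in $L^2(0,\tau)$. With $a=\langle f_{j-1},\phi\rangle$, we have
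\[
f_j=f_{j-1}-a\phi,\qquad F_{j-1}-F_j=2x|a|^2,\qquad|a|\,|\phi(\tau)|\le b_{j-1}+b_j .
\]
Because $\phi'-\ii\mu_j\phi\in U_{j-1}$, we have $\langle\phi',\phi\rangle=\ii\mu_j$. Its real part vanishes, so $|\phi(0)|=|\phi(\tau)|$. This is where it matters that the frequencies are real.

Both $f_{j-1}$ and $\phi$ are orthogonal to $U_{j-1}$. It follows that $\langle f_{j-1}',\phi\rangle=-xa$ and $\langle f_{j-1},\phi'\rangle=-\ii\mu_ja$. Integrating the derivative of $f_{j-1}\bar\phi$ gives
\[
(x+\ii\mu_j)\,a=f_{j-1}(0)\overline{\phi(0)}-f_{j-1}(\tau)\overline{\phi(\tau)} .
\]
By \eqref{eq:left}, $x|a|\le|\phi(\tau)|\,(\sqrt{F_{j-1}}+2b_{j-1})$. Multiplying by $2|a|$, we obtain
\begin{equation}\label{eq:step}
F_{j-1}-F_j\le2\,(b_{j-1}+b_j)\big(\sqrt{F_{j-1}}+2b_{j-1}\big).
\end{equation}

\emph{Step 3: a moving average in $j$.} Let $\epsilon=n^{-1/2}$ and $\Phi(z)=(1+e^{-\epsilon z})^{-1}$, so that $|\Phi''|\le\epsilon\Phi'$. Let $y(\tau)$ be the affine function with $y(1/n)=-n^{3/4}$ and $y(1)=n+n^{3/4}$. Denote its slope by $v$ and put $w=ve^\epsilon$. Then $w/n\to1$. Define probability weights by
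\[
\pi_0=1-\Phi(y-1),\qquad\pi_j=\Phi(y-j)-\Phi(y-j-1)\quad(0<j<n),\qquad\pi_n=\Phi(y-n).
\]
For every $0\le j\le n$ we have $\pi_j\ge\int_{y-j-1}^{y-j}\Phi'$. Since $\log\Phi'$ is $\epsilon$-Lipschitz, the numbers $J_j=v\Phi'(y-j)$ satisfy
\begin{equation}\label{eq:flux}
0<J_j\le w\min(\pi_{j-1},\pi_j),\qquad1\le j\le n .
\end{equation}
Put
\[
\bar F=\sum_{j=0}^n\pi_jF_j=F_0-\sum_{j=1}^n\Phi(y-j)(F_{j-1}-F_j),\qquad
\bar b=\Big(\sum_{j=0}^n\pi_jb_j^2\Big)^{1/2}.
\]
By \eqref{eq:flux} and Minkowski's inequality,
\[
\sum_{j=1}^nJ_j(b_{j-1}+b_j)^2\le4w\bar b^2,\qquad
\sum_{j=1}^nJ_j\big(\sqrt{F_{j-1}}+2b_{j-1}\big)^2\le w\big(\sqrt{\bar F}+2\bar b\big)^2 .
\]
Take $n$ so large that $x>4w$. Using \eqref{eq:dtau}, \eqref{eq:step} and the Cauchy--Schwarz inequality, and then minimizing over $\bar b$, we find
\[
\frac{d\bar F}{d\tau}=2x\bar b^2-\sum_{j=1}^nJ_j(F_{j-1}-F_j)
\ge(2x-8w)\bar b^2-4w\bar b\sqrt{\bar F}
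\ge-\frac{2w^2}{x-4w}\,\bar F .
\]

\emph{Step 4: integration.} Let $\epsilon_n=\exp(-n^{1/4})$. At $\tau=1/n$ we have $\pi_0\ge1-\epsilon_n$ and $F_0=1-e^{-2\xi n}$. At $\tau=1$ we have $\pi_n\ge1-\epsilon_n$, so $\bar F(1)\le F_n(1)+\epsilon_n$. Integrating the differential inequality over $[1/n,1]$ yields
\[
F_n(1)\ge(1-\epsilon_n)(1-e^{-2\xi n})\exp\Big(-\frac{2w^2}{\xi n^2-4w}\Big)-\epsilon_n .
\]
The right side does not depend on the frequencies, and it tends to $e^{-2/\xi}$.
\end{proof}

\subsection{Distance from a power}

For a noninteger $\beta>-\frac12$, put $\Lambda_\beta=\Gamma(1+\beta)/\big(|\Gamma(-\beta)|\sqrt{1+2\beta}\big)$. M\"untz's formula \citep[Section~4.2]{be95} states that
\begin{equation}\label{eq:muntz}
\min_{\deg q<n}\|t^\beta-q\|_{L^2(0,1)}=\frac1{\sqrt{1+2\beta}}\prod_{j=0}^{n-1}\frac{|j-\beta|}{j+\beta+1}
=\Lambda_\beta\,\frac{|\Gamma(n-\beta)|}{\Gamma(n+\beta+1)}\sim\Lambda_\beta\,n^{-1-2\beta}.
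\end{equation}

\begin{lem}\label{lem:power}
Consider any sequence of spaces $U_n$ as above, with $n\to\infty$ and frequencies that may change along the sequence. Assume that each space is closed under complex conjugation and contains $t^j$ for all integers $0\le j<\beta$. Then
\[
\liminf\ n^{1+2\beta}\dist_{L^2(0,1)}(t^\beta,U_n)\ge\Lambda_\beta .
\]
\end{lem}

\begin{proof}
Work in $L^2(0,1)$, and let $Q$ be the projection on the orthogonal complement of $U_n$. Put $\varrho_x=Qe_x$ and $D_n(x)=2x\langle\varrho_x,\varrho_x\rangle>0$. The function $\varrho_x$ is real, and $\varrho_x'+x\varrho_x\in U_n$. Integrating $(\varrho_x\varrho_y)'$ therefore gives
\[
(x+y)\langle\varrho_x,\varrho_y\rangle=\varrho_x(0)\varrho_y(0)-\varrho_x(1)\varrho_y(1),\qquad x,y>0 .
\]
In particular, $\varrho_x(0)^2-\varrho_x(1)^2=D_n(x)>0$. The continuous function $x\mapsto\varrho_x(0)$ never vanishes, so it has constant sign. For $A\ge B\ge0$ and $A'\ge B'\ge0$, one has $AA'-BB'\ge\sqrt{(A^2-B^2)(A'^2-B'^2)}$. Hence
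\begin{equation}\label{eq:positive}
\langle\varrho_x,\varrho_y\rangle\ge\frac{\sqrt{D_n(x)D_n(y)}}{x+y}.
\end{equation}

The Cauchy--Saalsch\"utz form of the Gamma integral reads
\[
\Gamma(-\beta)\,t^\beta=\int_0^\infty\Big(e^{-xt}-\sum_{0\le j<\beta}\frac{(-xt)^j}{j!}\Big)x^{-1-\beta}\,dx .
\]
This integral converges absolutely in $L^2(0,1)$. Indeed, the norm of the bracket is $O(x^{\lceil\beta\rceil})$ as $x\to0$. As $x\to\infty$, it is $O(x^{\lfloor\beta\rfloor})$ if $\beta>0$ and $O(x^{-1/2})$ if $\beta<0$. Applying $Q$ removes the polynomial terms, so $\Gamma(-\beta)\,Qt^\beta=\int_0^\infty\varrho_x\,x^{-1-\beta}dx$. Take squared norms, use \eqref{eq:positive}, and substitute $x=n^2\xi$ and $y=n^2\zeta$:
\[
\Gamma(-\beta)^2\,n^{2+4\beta}\dist(t^\beta,U_n)^2\ge
\int_0^\infty\!\!\int_0^\infty\frac{\sqrt{D_n(n^2\xi)D_n(n^2\zeta)}}{\xi+\zeta}\,(\xi\zeta)^{-1-\beta}\,d\xi\,d\zeta .
\]
By Lemma~\ref{lem:exp} and Fatou's lemma, the lower limit of the right side is at least
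\begin{align*}
\int_0^\infty\!\!\int_0^\infty\frac{e^{-1/\xi-1/\zeta}}{\xi+\zeta}(\xi\zeta)^{-1-\beta}d\xi\,d\zeta
&=\int_0^\infty\!\!\int_0^\infty\frac{e^{-u-v}(uv)^\beta}{u+v}\,du\,dv\\
&=\int_0^\infty\frac{\Gamma(1+\beta)^2}{(1+s)^{2+2\beta}}\,ds=\frac{\Gamma(1+\beta)^2}{1+2\beta}.
\end{align*}
Here we put $u=1/\xi$ and $v=1/\zeta$, and used $(u+v)^{-1}=\int_0^\infty e^{-s(u+v)}ds$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cusp}}

By scaling, we may take $T_f=1$, so that $\Lambda=|a|\Lambda_\beta$.

\emph{Lower bound.} For each $M$, choose arbitrary real frequencies. Fix $\epsilon>0$ and put $k=\lceil\epsilon M\rceil$ and $n=2M+k$. Form $U_n$ from the list $\pm\eta_1,\dots,\pm\eta_M$ together with $k$ zeros. This space is closed under conjugation, and it contains $V_M$ and all polynomials of degree less than $k$. Thus
\[
d_M\ge\dist(K,U_n)\ge|a|\dist(t^\beta,U_n)-E_k(G).
\]
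Lemma~\ref{lem:power} and the hypothesis on $G$ give $\liminf(2M)^{1+2\beta}d_M\ge\Lambda(1+\epsilon/2)^{-1-2\beta}$. Now let $\epsilon\to0$. The frequencies were arbitrary, so the same lower bound holds for their infimum.

\emph{Upper bound.} By \eqref{eq:muntz}, $E_n(K)\sim\Lambda n^{-1-2\beta}$. If $\cH_4$ holds for all large $M$, then \eqref{eq:polybound} with $\vartheta\uparrow2\theta$ gives
\[
\limsup_{M\to\infty}(2M)^{1+2\beta}d_M\le\Lambda\,\theta^{-1-2\beta}.
\]
For distinct frequencies in $(0,R]$ we can take $\theta=1$. This proves claim 1 and the last sentence of claim 2.

For independent frequencies with a common density, the $|\eta_m|$ are almost surely distinct and nonzero. Given $\theta<1$, choose $R$ with $\Prob(|\eta_1|\le R)>\theta$. By the strong law of large numbers, $\cH_4$ holds almost surely for all large $M$. Letting $\theta\uparrow1$ along a sequence completes the proof. \cqfd

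\section{Error of the scheme: the S-fBM kernel}

\subsection{Proof of Proposition~\ref{prop:interior}}\label{app:interior}

Let $U$ be a translation invariant space of entire functions, of dimension at most $n$. We use the following inequality of \citet{be06}:
\begin{equation}\label{eq:be}
|f(y)|^2\le\frac n\ell\int_{y-\ell}^{y+\ell}|f|^2,\qquad f\in U,\quad y\in\R,\quad\ell>0 .
\end{equation}
For completeness, let $(\phi_j)$ be an orthonormal basis of $U$ in $L^2(0,\ell)$. The integral of $\sum_j|\phi_j|^2$ is at most $n$, so this sum is at most $n/\ell$ at some $s\in[0,\ell]$. The Cauchy--Schwarz inequality for $f(\cdot+y-s)$ at the point $s$ gives \eqref{eq:be}.

Fix $u_0\in\R$ and $\ell>0$. Write $I_s=(u_0-s,u_0+s)$ and $\nabla_hf=f(\cdot+h)-2f+f(\cdot-h)$. Here $K$ is the even function \eqref{eq:sfbm}. Suppose that there are $a_1,a_2,\kappa>0$ such that, for all small $h$,
\begin{equation}\label{eq:sing}
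\|\nabla_hK\|_{L^2(I_h)}\ge a_1h^\kappa,\qquad\|\nabla_hK\|_{L^2(I_{2\ell})}\le a_2h^\kappa .
\end{equation}
Let $g\in U$ and $D=\|K-g\|_{L^2(I_{3\ell})}$. For small $h\le\ell$, apply \eqref{eq:be} to $\nabla_hg\in U$ at each point of $I_h$. This yields
\[
a_1h^\kappa\le4D+\sqrt{2hn/\ell}\,\big(a_2h^\kappa+4D\big).
\]
Take $h=h_0/n$, with $h_0$ so small that \eqref{eq:sing} holds on $(0,h_0]$ and $\sqrt{2h_0/\ell}\le\min(1,a_1/(2a_2))$. Then
\begin{equation}\label{eq:intlow}
D\ge\tfrac1{16}a_1(h_0/n)^\kappa .
\end{equation}

\emph{Claim 1.} Take $u_0=0$ and $3\ell=\min(T,T_f)$. On $I_{2\ell}$, $\nabla_hK(u)$ is a fixed nonzero multiple of $h^{2H}\psi(u/h)$, where $\psi(s)=|s+1|^{2H}-2|s|^{2H}+|s-1|^{2H}$. The function $\psi$ is continuous, satisfies $\psi(0)=2$, and is $O(|s|^{2H-2})$ at infinity. So \eqref{eq:sing} holds with $\kappa=\frac12+2H$. A sum $g$ of $M$ cosines lies in a space $U$ with $n=2M$. As $K-g$ is even, $D\le\sqrt2\,\|K-g\|$, and \eqref{eq:intlow} gives the claim.

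\emph{Claim 2.} Take $u_0=T$ and $3\ell=\min(T/2,T_f-T)$. On $I_{3\ell}$, the function $K(u)-\nu^2HT^{-1}(T-u)_+$ has a Lipschitz derivative. Hence $\nabla_hK(u)=\nu^2HT^{-1}(h-|u-T|)_++O(h^2)$ uniformly on $I_{2\ell}$, and \eqref{eq:sing} holds with $\kappa=\frac32$. Apply \eqref{eq:intlow} to $U=\{u\mapsto v^\top e^{uA}w':w'\in\C^n\}$. \cqfd

\subsection{Proof of Theorem~\ref{thm:sfbm}}\label{app:sfbm}

On $(0,T_f)$ we have $K(u)=au^{2H}+G(u)$, where
\[
a=-\frac{\nu^2}{2T^{2H}},\qquad G(u)=\frac{\nu^2}2\max\big(1,(u/T)^{2H}\big).
\]
If $T_f\le T$, then $G$ is constant. Otherwise $G$ is absolutely continuous with a derivative of bounded variation, so its Chebyshev coefficients on $[0,T_f]$ are $O(k^{-2})$ \citep[Theorem~7.1]{tref}. The Chebyshev weight is bounded below, and Parseval's identity gives $E_n(G)=O(n^{-3/2})$. With \eqref{eq:muntz}, we get $E_n(K)=O(n^{-r})$ in both cases.

\emph{Claim 1.} The function $K\mathbf 1_{(0,T_f)}$ takes values in $[0,K(0)]$ and has total variation at most $2K(0)$. Hence $\omega_K(\delta)^2\le2K(0)^2\delta$. Theorem~\ref{thm:general} with $\vartheta=\theta$ now gives \eqref{eq:main}.

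\emph{Claim 3.} If $T_f\le T$ or $H<\frac18$, then $E_n(G)=o(n^{-1-4H})$, and Theorem~\ref{thm:cusp} applies. The value of $\Lambda$ follows from \eqref{eq:sfbm} and the identity $2H(1-2H)\,|\Gamma(-2H)|=\Gamma(2-2H)$.

\emph{Claim 2.} In the cases covered by claim 3, the bound $\inf d_M\ge cM^{-r}$ holds for large $M$. It extends to all $M$ because the infimum is nonincreasing in $M$. In the remaining case $r=\frac32$, and the bound follows from the second part of Proposition~\ref{prop:interior} with $n=2M$.

Now fix any frequencies and weights, and let $g=\Real\sum_mc_me^{\ii\eta_m\cdot}\in V_M$. Let $Y$ solve \eqref{eq:sve} with $g$ in place of $K$. Lemma~\ref{lem:stab}, applied to this equation with $D=0$, shows that $\sup_t\|Y_t-X_N^M(t)\|_{\cL^2}\to0$ as $\delta_N\to0$. Since $\min(\|K-g\|,\|K\|)\ge d_M$, Proposition~\ref{prop:transfer} gives
\[
\liminf_{\delta_N\to0}\Err_p(N,M)\ge\sup_t\|X_t-Y_t\|_{\cL^2}\ge\frac{\sigma_0\,d_M}{1+2C_2\|K\|}.
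\]
\cqfd

\subsection{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

Fix $k\ge1$. The lags $t_k-t_i$, $0\le i\le k$, form a grid of $[0,t_k]$ with mesh at most $\delta_N$. For $j\ge1$, let $u_j$ be the largest lag not exceeding $2^j\delta_N$. If $u_j<t_k$, then $u_j>(2^j-1)\delta_N$, so $u_{j+1}\le4u_j$. Cut $[0,t_k]$ at the points $u_j$. If $T<t_k$, cut it also at the two ends of a cell containing $T$. Since $\delta_N\ge T_f/N$, there are at most $\log_2N+3$ pieces.

On each piece $I$, let $g_k$ be the orthogonal projection of $K$ on $V_M$ in $L^2(I)$. We use the scheme of Lemma~\ref{lem:stab} with these functions $g_k$. The contribution of a piece $[t_k-t_l,t_k-t_i]$ is a real-linear function of $(Z_l^m-Z_i^m)_{m\le M}$, so the scheme has the stated form.

The pieces inside $[0,u_1]$ and the cell containing $T$ have total length at most $3\delta_N$. They contribute at most $3K(0)^2\delta_N$ to $\|K-g_k\|^2_{L^2(0,t_k)}$. On any other piece $I=[a,b]$, either $K=0$ or $b\le\min(4a,T)$. In the latter case, expand $u^{2H}$ in a binomial series around the midpoint $\bar u$ of $I$. We have $|u/\bar u-1|\le\frac35$ on $I$ and $|\binom{2H}j|\le1$. So some polynomial of degree less than $\theta M$ is uniformly within $C(3/5)^{\theta M}$ of $K$ on $I$. By Lemma~\ref{lem:poly}, $\dist_{L^2(I)}(K,V_M)^2\le C|I|e^{-2cM}$.

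Summing over the pieces gives $D\le C(\sqrt{\delta_N}+e^{-cM})$. Lemma~\ref{lem:stab} and the bound $\omega_K(\delta_N)\le C\sqrt{\delta_N}$ complete the proof. \cqfd

\end{document}
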